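\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret of Randomized Pricing for Patient Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a seller who posts random sequences of prices to buyers who can wait up to $d$ steps before purchasing. For a seller who observes each buyer's type, Mashiah, Attias and Mansour proved regret $\tilde O(d^{4/3}T^{2/3})$ against the optimal mixed strategy. They asked whether $\sqrt T$ is attainable or $T^{2/3}$ is necessary, and what is possible when the seller only observes whether a purchase was made. We answer both questions. With observed types the minimax regret is $\tilde\Theta(\min\{d^{1/4}\sqrt T,\,T^{2/3}\})$, and it is attained by solving $O(\log T)$ linear programs. Against pure strategies it is $\tilde\Theta(\sqrt T)$ for every $d$. With one purchase bit per buyer, which reveals neither the time of the sale nor the price paid, we obtain regret $\tilde O((dT)^{2/3})$ even for an adversarial sequence of buyers. This is optimal up to logarithms whenever $T\ge d^{7/2}$, already for i.i.d.\ buyers.
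\end{abstract}

\section{Introduction}

Learning to post prices is a basic problem in online decision making. In its classical form each buyer sees one price, accepts or rejects it, and leaves \cite{KL}.

Many buyers can afford to wait for a better offer. Mashiah, Attias and Mansour \cite{MAM} model this by giving each buyer a private value and a private \emph{patience} of at most $d$ steps. The seller commits to a distribution over price sequences, and the buyer decides when to buy as the prices are revealed. They showed that such \emph{mixed} strategies can earn strictly more than deterministic, or \emph{pure}, ones.

For an example of this kind, take three equally likely (value, patience) pairs $(\frac12,1)$, $(\frac14,2)$ and $(\frac34,2)$. No pure strategy earns more than $\frac13$. Posting $\frac12$ and then tossing a coin between $\frac14$ and $\frac34$ earns $\frac38$. The optimal mixed strategy is therefore the natural benchmark for a seller who learns.

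When the seller observes the type of each of $T$ i.i.d.\ buyers, \cite{MAM} obtain regret $\tilde O(\sqrt{dT})$ against pure strategies and $\tilde O(d^{4/3}T^{2/3})$ against mixed ones. They leave two questions about online learning open. Can the regret against mixed strategies be reduced to $\sqrt T$, or is there a $T^{2/3}$ lower bound? And what can be done with limited feedback, such as observing only whether a purchase was made?

We present two algorithms and two lower bounds. Ignoring logarithms, the results are as follows.
\begin{center}
\begin{tabular}{lllll}
\toprule
Feedback & Benchmark & Bound of \cite{MAM} & Our upper bound & Our lower bound\\
\midrule
type & pure & $\sqrt{dT}$ & $\sqrt T$ & $\sqrt T$\\
type & mixed & $d^{4/3}T^{2/3}$ & $\min\{d^{1/4}\sqrt T,T^{2/3}\}$ & $\min\{d^{1/4}\sqrt T,T^{2/3}\}$\\
purchase bit & mixed & none & $(dT)^{2/3}$ & $\min\{(dT)^{2/3},T^{6/7}\}$\\
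\bottomrule
\end{tabular}
\end{center}
Both alternatives in the first question occur. The rate is $\sqrt T$ for every fixed patience, while $T^{2/3}$ is the best rate that holds for all $d$ at once. The difficulty in the second question is that the bit aggregates $d$ steps with different prices, so the seller does not see her own revenue. We use the fact that, for suitable strategies, revenue depends only on the marginal law of each price, whereas the feedback depends on their joint law. Most of the exploration can then be done by changing correlations, at no cost in revenue.

\subsection{Related Work}

The closest work is \cite{MAM}. For $d=1$, Kleinberg and Leighton \cite{KL} established the $T^{2/3}$ rate under purchase feedback. Patient buyers who face a common price sequence were studied in \cite{FKLMZ,KLM}, with the best fixed price as benchmark. Mechanism design for a buyer with a value and a deadline is the FedEx problem of Fiat et al.\ \cite{FGKK}; see also \cite{SSW}. The objects we call chains describe the incentive compatible mechanisms of that problem, and randomly splitting a price from one day to the next appears in \cite{FGKK}. Those papers assume a known distribution.

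Our first analysis uses chaining with localization \cite{BBL}, and the standard device of discounting prices to absorb rounding errors \cite{BBHM}. Our second uses the information ratio of Russo and Van Roy \cite{RV} together with minimax duality, as in \cite{BDKP,LS}. The lower bounds hide bumps in an equal-revenue distribution, as in \cite{KL}, and use a change of measure in the style of \cite{ACFS}.

\section{Problem Definition}

A buyer has a type $z=(v,w)$, with value $v\in[0,1)$ and patience $w\in[d]$. A strategy $\sigma$ is a distribution over price sequences $(p_1,\dots,p_d)\in[0,1]^d$. It is pure if it is a point mass. The buyer knows $\sigma$ and sees the prices one at a time. He may buy once, at a step $i\le w$, for utility $v-p_i$, or leave with utility zero. He maximizes expected utility and buys at the first step at which buying is optimal. His expected payment is $\Pay(\sigma;z)$. The condition $v<1$ lets the seller withhold the item by posting the price $1$. Only Algorithm~\ref{alg2} uses this.

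There are $T\ge2$ rounds. In round $t$ the seller announces $\sigma_t$, draws a price sequence from it, and meets a new buyer $z_t$. The types are drawn independently from an unknown distribution $\mu$, about which we assume nothing. Under \emph{type feedback} the seller then observes $z_t$. Under \emph{bit feedback} she knows the sequence she drew and observes only whether the buyer bought. With $\OPT=\sup_\sigma\E_{z\sim\mu}\Pay(\sigma;z)$, the regret is
\[
\mathcal R_T=T\cdot\OPT-\E\sum_{t=1}^T\Pay(\sigma_t;z_t).
\]
For regret against pure strategies, the supremum is restricted accordingly. We write $\mu f=\int f\,d\mu$, $\ell=\log(2T)$ and $\lambda=1-1/(dT)$. The symbols $\lesssim$, $\asymp$, $O$ and $\Omega$ hide absolute constants only.

\section{Algorithms}

Both algorithms work with a linear description of strategies. For distributions $q=(q_1,\dots,q_d)$ on $[0,1]$ and $v\ge0$, put
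\[
u_w(v)=\E_{p\sim q_w}(v-p)^+,\qquad P_q(v,w)=\E_{p\sim q_w}\big[p\,\one\{p\le v\}\big].
\]
Call $q$ a \emph{chain} if $u_1\le\dots\le u_d$ on $[0,1]$, and hence everywhere. A chain is pure if each $q_w$ is a point mass. Multiplying all prices by $c\in(0,1]$ gives another chain, denoted $c\circ q$.

\begin{lemma}\label{L:chain}
\emph{(a)} For every strategy $\sigma$ there is a chain $q$, pure if $\sigma$ is, with $\Pay(\sigma;z)\le P_q(z)$ for all $z$.

\emph{(b)} Every chain is the sequence of marginals of a Markov supermartingale.

\emph{(c)} If $(p_i)$ is a supermartingale in $[0,1]$ and the prices $\lambda^ip_i$ are posted, then the buyer $(v,w)$ buys if and only if $v\ge\lambda^wp_w$, and he then pays $\lambda^wp_w$.
\end{lemma}

The proof is in Appendix~\ref{A:chain}. To \emph{post} a supermartingale or a chain means to use the prices in (c). Posting $q$ earns at least $P_q(z)-1/T$ from each type $z$. The lemma holds for any $\lambda\in(0,1)$, so $\OPT=\sup_q\mu P_q$, and likewise for pure strategies and pure chains.

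Algorithm~\ref{alg1} is for type feedback. It runs in phases, and in each phase it maximizes a smoothed empirical revenue. For $h,v\in(0,1]$, let $g$ be the smallest number $e^{-jh}\ge v$ with $j\in\{0,1,\dots\}$, and define
\begin{equation}\label{e:f}
f^q_h(v,w)=\frac{u_w(e^hg)-e^hu_w(g)}{e^h-1},\qquad f^q_h(0,w)=0 .
\end{equation}
This is the payment $P_q$, smoothed over prices within a factor $e^{2h}$ above $v$. It is linear in $q$.

\begin{algorithm}[ht]
\caption{Smoothed revenue maximization}\label{alg1}
Use any pure strategy in round $1$\;
\For{$n=1,2,4,\dots$ with $n<T$}{
\textbf{Step 1.} Let $\hat\mu$ be the empirical distribution of $z_1,\dots,z_n$. Let $\eps$ be the smallest power of two that is at least $\min\{1,\ d^{1/4}(\ell/n)^{1/2},\ (\ell/n)^{1/3}\}$\;
\textbf{Step 2.} Find a chain $\hat q$ that maximizes $\hat\mu f^q_\eps$\;
\textbf{Step 3.} Post $e^{-2\eps}\circ\hat q$ in rounds $n+1,\dots,\min\{2n,T\}$\;
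}
\end{algorithm}

Algorithm~\ref{alg2} is for bit feedback. It is a Bayesian rule, which the minimax theorem turns into an algorithm that needs no prior. Given $\eps\in[T^{-1/3},\frac12]$, set
\[
J=\lceil\eps^{-1}\log(1/\eps)\rceil,\quad G=\{0\}\cup\{e^{-j\eps}:0\le j\le J+1\},\quad K=|G|,\quad L=3\lceil\log_2T\rceil+1 .
\]
A \emph{path} is a sequence $x=(m_1,p_1,\dots,m_d,p_d)\in G^{2d}$. Its \emph{markdowns} are $\alpha_1=0$ and $\alpha_j=p_{j-1}-m_j$ for $j\ge2$. A law $\rho$ on paths is \emph{regular} if, almost surely,
\[
\alpha_j\ge0\ \text{ and }\ \E[p_j\mid m_1,p_1,\dots,m_j]=m_j\ \text{ for all }j,\qquad \textstyle\sum_j\alpha_j\le L .
\]
Thus each step is a markdown followed by a fair lottery. Regular laws form a polytope, and their prices are supermartingales. Let $\beta_w=\E_\rho\alpha_w$, so that $\sum_w\beta_w=\E[m_1-p_d]\le1$. When $\beta_w>0$, let $\rho_w(x)=\alpha_w(x)\rho(x)/\beta_w$. We derive two exploratory price sequences from $\rho$.
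\begin{itemize}
\item \emph{Splice.} Draw $x\sim\rho$. Select at most one step, choosing $w$ with probability $\alpha_w(x)/L$. If $w$ is selected, draw $x'\sim\rho_w$. If also $m_w(x')\le m_w(x)$, use the prices of $x$ before step $w$ and those of $x'$ from step $w$ on. In all other cases use the prices of $x$.
\item \emph{Late start.} Select $w$ with probability $\beta_w$ and draw $x\sim\rho_w$. Withhold the item before step $w$ and post the prices of $x$ from step $w$ on. If no step is selected, withhold the item throughout.
\end{itemize}
Encode a type $z=(v,w)$ by the vector $s\in\{0,1\}^{[d]\times G}$ with $s(j,p)=\one\{j=w,\ v\ge\lambda^jp\}$, and put $\Rev(\rho;s)=\E_\rho\sum_jp_j\,s(j,p_j)$. For each sequence $s_{1:T}$, fix a regular law $\rho^*$ that maximizes $\sum_t\Rev(\rho;s_t)$. Given a prior on $s_{1:T}$, let $X$ be an unobserved path drawn from $\rho^*$.

\begin{algorithm}[ht]
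\caption{Posterior sampling with splices}\label{alg2}
\For{$t=1,\dots,T$}{
\textbf{Step 1.} Let $\rho$ be the posterior law of $X$. Let $q$ and $\tilde q$ be the price marginals of $\rho$ and of its splice\;
\textbf{Step 2.} With probability $\eps$ use the late start. Otherwise post $\rho$, its splice, or the chain $(3q-\tilde q)/2$, with probabilities $\frac14$, $\frac14$ and $\frac12$\;
\textbf{Step 3.} Observe the purchase bit and update the posterior\;
}
\end{algorithm}

\subsection{Regret Analysis for Algorithm 1}

A nearly optimal chain cannot lose much revenue to buyers whose values lie just below its prices, since a small discount would then improve it. This bounds the mean of $f^q_{2h}-f^q_h$ by about $h$. Monotonicity of $u_w$ in $w$ bounds the variation of the same function across patience levels by about $\min\{d,h^{-2}\}$. The sampling error at scale $h$ is governed by the product of these two quantities, which peaks at $\sqrt d$ when $h=d^{-1/2}$. Let $\Delta(q)=(\OPT-\mu f^q_\eps)^+$.

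\begin{lemma}\label{L:dev}
Consider a phase with $\eps<1$. With probability at least $1-1/T$, every chain $q$ satisfies
$|(\hat\mu-\mu)f^q_\eps|\lesssim\eps+\sqrt{\eps\,\Delta(q)}$.
\end{lemma}

\begin{theorem}\label{T:type}
Under type feedback, Algorithm~\ref{alg1} has regret
\[
\mathcal R_T=O\Big(\min\big\{d^{1/4}\sqrt{T\log T},\ T^{2/3}\log^{1/3}T\big\}\Big).
\]
Each phase can be implemented by linear programming in size polynomial in $n$ and $d$. A variant that uses pure chains has regret $O(\sqrt T\log^{3/2}T)$ against pure strategies.
\end{theorem}

Appendix~\ref{A:type} contains both proofs.

\subsection{Regret Analysis for Algorithm 2}

Let $\chi(x)\in\{0,1\}^{[d]\times G}$ indicate the pairs $(j,p_j)$ on the path $x$. Posting $x$ produces the bit $\ip{\chi(x)}{s}$. Split $\chi=\chi_{<w}+\chi_{\ge w}$ according to whether $j<w$.

\begin{lemma}\label{L:regular}
\emph{(a)} For every strategy $\sigma$ there is a regular $\rho$ with $\Rev(\rho;s)\ge\Pay(\sigma;z)-2\eps-1/T$ for every type $z$ and its encoding $s$.

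\emph{(b)} For every regular $\rho$ and every vector $s$,
\[
\Rev(\rho;s)=\E_{x\sim\rho}\ip{y(x)}{s},\qquad y(x)=p_d\,\chi(x)+\sum_w\alpha_w\,\chi_{<w}(x).
\]
\end{lemma}

By (b), the bit would suffice to estimate revenue if there were no markdowns. What is missing is the probability of a sale \emph{before} each markdown. Splices compare these probabilities between paths that are marked down at the same step. One unknown offset per step remains, and only these $d$ offsets require the costly late starts. The next lemma shows that splices are free, because the three options in Step~2 have average marginals $q$.

\begin{lemma}\label{L:splice}
The splice of a regular law is a supermartingale, and $(3q-\tilde q)/2$ is a chain.
\end{lemma}

\begin{theorem}\label{T:bit}
Under bit feedback there is a randomized algorithm such that, for every fixed sequence of types,
\[
\sup_\sigma\sum_{t=1}^T\Pay(\sigma;z_t)-\E\sum_{t=1}^T\Pay(\sigma_t;z_t)=O\big((dT)^{2/3}\log^{4/3}T\big).
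\]
In particular, the same bound holds for $\mathcal R_T$.
\end{theorem}

These three statements are proved in Appendix~\ref{A:bit}.

\subsection{Lower Bounds}

We hide many small bumps in the revenue curve of each patience level. A seller who knows them can follow a random walk from bump to bump. A learner might try to find a few bumps and steer her prices through those alone. The following inequality rules this out, by limiting how often a chain can move a concentrated mass of prices.

\begin{lemma}\label{L:energy}
The distribution functions $F_w$ of a chain satisfy $\sum_{w<d}\int_0^1(F_{w+1}-F_w)^2\le1$.
\end{lemma}

\begin{theorem}\label{T:lower}
For all $d$ and $T$ and every algorithm, there is a distribution $\mu$ with
\[
\mathcal R_T=\begin{cases}\Omega\big(\min\{d^{1/4}\sqrt T,\ T^{2/3}\}\big)&\text{under type feedback,}\\[2pt]
\Omega\big(\min\{(dT)^{2/3},\ T^{6/7}\}\big)&\text{under bit feedback.}\end{cases}
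\]
\end{theorem}

The proofs are in Appendix~\ref{A:lower}. When all buyers have patience one, pure strategies are optimal and the time of a sale carries no extra information. This case of the construction gives $\Omega(\sqrt T)$ against pure strategies. It also shows that, for fixed $d$, the exponent $2/3$ in Theorem~\ref{T:bit} stays optimal if the seller observes the time and price of each sale.

\section{Conclusion and Future Work}

Up to logarithms, we have determined the minimax regret against the optimal mixed strategy for all $d$ and $T$ under type feedback, and for $T\ge d^{7/2}$ under bit feedback. Three questions remain. Our bounds for bit feedback do not match at shorter horizons. The algorithm of Theorem~\ref{T:bit} comes from solving a finite but very large game, and we do not know an efficient one. Finally, we have not determined the dependence on $d$ when the time of each sale is observed.

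\appendix

\section{Strategies and Chains}\label{A:chain}

\begin{proof}[Proof of Lemma~\ref{L:chain}]
(a) For real $v$, let $u_w(v)=\sup_\tau\E[(v-p_\tau)\one\{\tau\le w\}]$, where $\tau$ ranges over stopping rules. This is convex in $v$ and nondecreasing in $w$. It vanishes for $v\le0$. It has slope one for $v\ge1$, since such a buyer may as well always buy. Hence its right derivative is the distribution function $F_w$ of a law $q_w$ on $[0,1]$, and $u_w(v)=\E_{q_w}(v-p)^+$. So $q$ is a chain.

The purchase probability of an optimal rule is a subgradient of $u_w$ at $v$, and is therefore at most $F_w(v)$. Thus $\Pay(\sigma;v,w)\le vF_w(v)-u_w(v)=P_q(v,w)$. If $\sigma$ is pure, then $q_w$ is the point mass at $\min_{i\le w}p_i$.

(b) We use Strassen's theorem for the increasing concave order \cite{St}, \cite[Section~4.A]{SS}. It states that if laws $\nu,\nu'$ on $[0,1]$ satisfy $\E_{\nu'}\min\{p,v\}\le\E_\nu\min\{p,v\}$ for all $v$, then there is a coupling $p\sim\nu$, $p'\sim\nu'$ with $\E[p'\mid p]\le p$. Since $\min\{p,v\}=v-(v-p)^+$, it applies to $q_w$ and $q_{w+1}$. Compose the resulting kernels.

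(c) If $i<w$ and $p_i>0$, then the conditional mean of the next posted price is at most $\lambda^{i+1}p_i<\lambda^ip_i$. Buying at the next step is strictly better than buying now. If $p_i=0$, then all later prices are zero almost surely and the buyer gets the item for free, as claimed. At step $w$ he buys exactly when his value is at least the posted price.
\end{proof}

\section{Regret Analysis for Algorithm 1}\label{A:type}

By \eqref{e:f}, $f^q_h(v,w)=\E_{p\sim q_w}k(p)$, where $k(p)=p$ on $[0,g]$, $k$ falls linearly to zero on $[g,e^hg]$, and $k=0$ beyond. Therefore
\begin{equation}\label{e:sandwich}
P_q(v,w)\le P_q(g,w)\le f^q_h(v,w)\le P_q(e^hg,w)\le P_q(e^{2h}v,w)=e^{2h}P_{e^{-2h}\circ q}(v,w).
\end{equation}
In particular $\mu f^q_h\le e^{2h}\,\OPT$. Doubling $h$ either keeps $g$ and lengthens the falling piece, or replaces $g$ by $e^hg$. In both cases $k$ increases pointwise, so $f^q_h\le f^q_{2h}$.

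\begin{proof}[Proof of Lemma~\ref{L:dev}]
\emph{A deviation bound in terms of variation.} Rectangles, meaning products of a value interval and a patience interval, have VC dimension at most four. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem~5.1]{BBL}, with probability at least $1-1/T$ every rectangle $A$ satisfies
\begin{equation}\label{e:vc}
|\hat\mu(A)-\mu(A)|\lesssim\sqrt{\mu(A)\ell/n}+\ell/n .
\end{equation}
Assume this event. Let $g_j=e^{-jh}$. Consider a function $c\ge0$ that vanishes at $v=0$ and equals $c_{j,w}$ on $(g_{j+1},g_j]\times\{w\}$. With $c_{j,0}=0$, put
\[
\TV(c)=\sum_{j\ge0}\sum_{w=1}^d|c_{j,w}-c_{j,w-1}| .
\]
For each $j$ and $\theta>0$, split $\{w:c_{j,w}>\theta\}$ into maximal intervals. This partitions $\{c>\theta\}$ into $N(\theta)$ rectangles. Each interval begins with an upward crossing of $\theta$, so $\int_0^\infty N(\theta)\,d\theta\le\TV(c)$. Apply \eqref{e:vc} to each rectangle, integrate over $\theta$, and use the Cauchy--Schwarz inequality. The result is
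\begin{equation}\label{e:tv}
|(\hat\mu-\mu)c|\lesssim\sqrt{\mu c\cdot\TV(c)\,\ell/n}+\TV(c)\,\ell/n .
\end{equation}

\emph{Mean and variation at each scale.} Fix $q$ and drop it from the notation. Let $c^1=f_1$, and let $c^h=f_{2h}-f_h\ge0$ for $h=\eps,2\eps,\dots,\frac12$. Then $f_\eps=c^1-\sum_{h<1}c^h$. We claim that
\begin{equation}\label{e:scale}
\mu c^h\lesssim h+\Delta,\qquad\TV(c^h)\lesssim\Gamma_h:=\min\{d,h^{-2}\}.
\end{equation}
The first bound is trivial for $h=1$. For $h<1$ it follows from $\mu c^h\le e^{4h}\OPT-\mu f_\eps$.

For the second, $u_w(v)$ is nondecreasing in $w$ and lies in $[0,v]$. By \eqref{e:f}, the $j$th value interval contributes at most $2g_j/(1-e^{-h})$ to $\TV(f_h)$. Summing over $j$ gives $\TV(f_h)\lesssim h^{-2}$. Each value interval at scale $2h$ consists of two at scale $h$, so $\TV(c^h)\lesssim h^{-2}$ too. This settles $h=1$. For $h<1$, \eqref{e:sandwich} also gives
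\[
0\le c^h_{j,w}\le P_q(e^{3h}g_j,w)-P_q(g_j,w).
\]
The sum of the right side over $j$ telescopes to at most $3$. Hence $\TV(c^h)\le6d$, which proves \eqref{e:scale}.

\emph{Summing over scales.} Let $B=\min\{\sqrt d,1/\eps\}$. The choice of $\eps$ ensures $B\ell/n\le\eps^2$. Since $h\Gamma_h=\min\{dh,1/h\}$, summing geometric series gives $\sum_h\sqrt{h\Gamma_h}\lesssim\sqrt B$ and $\sum_hh\Gamma_h\lesssim B$. By \eqref{e:tv}, \eqref{e:scale} and $h\ge\eps$,
\begin{equation}\label{e:sum}
|(\hat\mu-\mu)f_\eps|\lesssim\sqrt{\Big(1+\frac\Delta\eps\Big)\frac\ell n}\,\sum_h\sqrt{h\Gamma_h}+\frac{\ell}{n\eps}\sum_hh\Gamma_h\lesssim\eps+\sqrt{\eps\Delta}.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:type}]
Consider a phase with $\eps<1$, and take a chain $q^*$ with $\mu P_{q^*}\ge\OPT-\eps$. By \eqref{e:sandwich}, $\Delta(q^*)\le\eps$. We have $\hat\mu f^{\hat q}_\eps\ge\hat\mu f^{q^*}_\eps$. On the event of Lemma~\ref{L:dev} this gives $\Delta(\hat q)\lesssim\eps+\sqrt{\eps\Delta(\hat q)}$, so $\Delta(\hat q)\lesssim\eps$. By \eqref{e:sandwich} again,
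\[
\mu P_{e^{-2\eps}\circ\hat q}\ge e^{-2\eps}\mu f^{\hat q}_\eps\ge\OPT-O(\eps).
\]
Each round of the phase therefore has expected regret $O(\eps+1/T)$, which also holds trivially if $\eps=1$. Summing $n\eps$ over the phases proves the regret bound.

The objective in Step~2 involves the functions $u_w$ at $2n$ points at most, and $u_w(v)=u_w(1)+v-1$ for $v\ge1$. Let $S$ consist of those points that lie in $[0,1]$, together with $0$ and $1$. Round each price randomly to its two neighbors in $S$, preserving its mean. This replaces $u_w$ by its linear interpolant on $S$, so it preserves both the objective and the chain property. Step~2 is thus a linear program in the $O(nd)$ probabilities $q_w(p)$, $p\in S$. The kernels of Lemma~\ref{L:chain}(b) solve a linear feasibility problem with $O(n^2d)$ variables.

For the pure variant, restrict all chains and $\OPT$ to the pure class, which is closed under discounting. Now $f_h(v,w)=k(p_w)$, where $p_w$ is monotone in $w$ and $k$ is unimodal with maximum $g$. So \eqref{e:scale} holds with $\Gamma_h=1/h$, and both sums in \eqref{e:sum} are $O(\ell)$. The same proof applies with $\eps\asymp\min\{1,\ell^{3/2}/\sqrt n\}$.
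\end{proof}

\section{Regret Analysis for Algorithm 2}\label{A:bit}

\begin{proof}[Proof of Lemma~\ref{L:regular}]
(a) Start with the chain of Lemma~\ref{L:chain}(a). Round its prices to $\{0\}\cup\{e^{-j\eps}:0\le j\le J\}$, preserving means, and then multiply them by $e^{-\eps}$. Both operations preserve chains. A price $p\ge e^{-J\eps}$ becomes a price in $[e^{-2\eps}p,p]$, and smaller prices earn at most $\eps$. So the new chain is supported on $G$, and $P_q(z)$ has decreased by at most $2\eps$ for each $z$.

Realize this chain as a Markov supermartingale, and define the $m_j$ as follows. Set $m_1=p_1$. Given $p_{j-1}=p$, let $A$ and $A'$ be the conditional means of $(p_j-p)^+$ and $(p-p_j)^+$, so that $A\le A'$. If $p_j<p$, set $m_j=p_j$ with probability $1-A/A'$, using a fresh coin. In all other cases set $m_j=p$. Then $m_j\in G$, $\alpha_j\ge0$ and $\E[p_j\mid m_1,p_1,\dots,m_j]=m_j$.

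After any stopping time, the remaining markdowns have a conditional expected sum of at most one. Each markdown is at most one. By Markov's inequality, once their running sum first reaches $3i$, it goes on to reach $3(i+1)$ with probability at most $\frac12$. Hence it reaches $L-1$ with probability at most $1/T$. Freeze the price after the step at which this happens. The resulting law is regular and loses at most another $1/T$.

(b) Regularity gives $\E[p_d+\sum_{w>j}\alpha_w\mid m_1,p_1,\dots,m_j,p_j]=p_j$. Multiply by $s(j,p_j)$, take expectations and sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:splice}]
Write $\mathcal F_j$ for the information $(m_1,p_1,\dots,m_j)$ of a path. The selection can be made sequentially: draw a uniform number in $[0,L]$ and select the step at which the running sum of markdowns first exceeds it. The density $\rho_w/\rho$ is $\mathcal F_w$-measurable, and the comparison of $x$ with $x'$ uses only $\mathcal F_w$ of each. So the transitions that follow are still those of $\rho$. At a switch, the next price has conditional mean $m_w(x')\le m_w(x)\le p_{w-1}(x)$. Thus the splice is a supermartingale.

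We record two consequences of the construction.
\begin{enumerate}
\item[(i)] On the event that there is no switch at steps $1,\dots,j$, the path $x$ has an $\mathcal F_j$-measurable density with respect to $\rho$, which is at most $1$.
\item[(ii)] On the event of a switch at step $w$, the path $x'$ has an $\mathcal F_w$-measurable density with respect to $\rho$, which is at most $\alpha_w/L$.
\end{enumerate}
For (ii), note that $w$ is selected with probability $\beta_w/L$, and that $x,x'$ are then independent with law $\rho_w$. Since $\sum_w\alpha_w\le L$, we get $\tilde q_j\le2q_j$. So $(3q_j-\tilde q_j)/2$ is a probability distribution.

Fix $v\in[0,1]$ and $j\ge2$, and let $\iota=\E_\rho[(v-p_j)^+\mid\mathcal F_j]-(v-p_{j-1})^+$. Then $\E_\rho\iota=u_j(v)-u_{j-1}(v)$, and Jensen's inequality gives
\[
\iota\ge(v-m_j)^+-(v-p_{j-1})^+\ge\alpha_j(v-p_{j-1})^+\ge0 .
\]
Let $\tilde u$ correspond to $\tilde q$. Separate the cases of no switch up to step $j$, a switch before $j$, and a switch at $j$. By (i) and (ii),
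\[
\tilde u_j(v)-\tilde u_{j-1}(v)\le\E_\rho\Big[\iota+\sum_{w<j}\frac{\alpha_w}L\,\iota+\frac{\alpha_j}L\big(\iota+(v-p_{j-1})^+\big)\Big]\le3\,\E_\rho\iota .
\]
Hence $3u_j-\tilde u_j$ is nondecreasing in $j$.
\end{proof}

We need the decoupling inequality behind the linear bandit bound of \cite{RV}. Let $(\phi,e)$ be finitely supported random vectors, with $\phi$ in a subspace of dimension $r$. Let $\phi'$ be a copy of $\phi$ independent of $e$. Then
\begin{equation}\label{e:dec}
\E\ip\phi e\le\sqrt{r\,\E\ip{\phi'}e^2}.
\end{equation}
Indeed, let $\Sigma=\E\phi\phi^\top$, with pseudoinverse $\Sigma^\dagger$. The Cauchy--Schwarz inequality bounds the left side by $(\E\phi^\top\Sigma^\dagger\phi)^{1/2}(\E e^\top\Sigma e)^{1/2}$, and $\E\phi^\top\Sigma^\dagger\phi\le r$.

\begin{lemma}\label{L:ratio}
Condition on the history before round $t$ of Algorithm~\ref{alg2}. Let $I_t$ be the mutual information between $X$ and the prices and bit of round $t$. Then
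\[
\E\big[\Rev(\rho^*;s_t)-\Rev(\rho;s_t)\big]\lesssim L\sqrt{d(K+1/\eps)\,I_t}.
\]
\end{lemma}

\begin{proof}
Given $s_{1:T}$, the path $X$ is independent of the history. So $\rho$ is a mixture of the laws $\rho^*$, and is regular. Let $e_x=\E[s_t\mid X=x]-\E s_t$ and $\psi_w=\E_{\rho_w}\chi_{<w}$. Apply Lemma~\ref{L:regular}(b) to $\rho^*$ and to $\rho$. The quantity to be bounded equals $\E_\rho\ip{y(x)}{e_x}$, which is
\begin{equation}\label{e:three}
\E_\rho\ip{p_d\chi(x)}{e_x}+\sum_w\beta_w\E_{\rho_w}\ip{\chi_{<w}(x)-\psi_w}{e_x}+\sum_w\beta_w\E_{\rho_w}\ip{\psi_w}{e_x}.
\end{equation}

The bit is $\ip\phi{s_t}$, where $\phi$ indicates the pairs $(j,p_j)$ at which the item is offered. For a fixed vector $e$, let $Q_1(e)$, $Q_2(e)$ and $Q_3(e)$ be the values of $\E\ip\phi e^2$ under $\rho$, the splice and the late start. Put $\bar Q_i=\E_{x\sim\rho}Q_i(e_x)$. The seller's draws are independent of $(X,s_t)$, so Pinsker's inequality gives
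\begin{equation}\label{e:info}
I_t\gtrsim\bar Q_1+\bar Q_2+\eps\bar Q_3 .
\end{equation}

Let $x,x'$ be independent with law $\rho_w$. By symmetry,
\[
\E_{\rho_w}\ip{\chi_{<w}-\psi_w}e^2\le\E\Big[\one\{m_w(x')\le m_w(x)\}\,\ip{\chi_{<w}(x)-\chi_{<w}(x')}e^2\Big].
\]
Here $\chi_{<w}(x)-\chi_{<w}(x')=[\chi_{<w}(x)+\chi_{\ge w}(x')]-\chi(x')$, and the bracket is the indicator of the spliced sequence. Also $\sum_w\beta_w\rho_w\le L\rho$. It follows that
\[
\sum_w\beta_w\E_{\rho_w}\ip{\chi_{<w}-\psi_w}e^2\le2LQ_2(e)+2LQ_1(e).
\]
Similarly, Jensen's inequality and $\chi_{<w}=\chi-\chi_{\ge w}$ give
\[
\sum_w\beta_w\ip{\psi_w}e^2\le2LQ_1(e)+2Q_3(e).
\]

Now apply \eqref{e:dec} to each term of \eqref{e:three}. For the last two, draw $(w,x)$ with probability $\beta_w\rho_w(x)$, and use zero vectors with the remaining probability. The law of $x$ is then at most $L\rho$. The dimension is at most $dK$ in the first two terms and at most $d$ in the third. So \eqref{e:three} is at most
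\[
\sqrt{dK\bar Q_1}+\sqrt{2dKL^2(\bar Q_1+\bar Q_2)}+\sqrt{2dL(L\bar Q_1+\bar Q_3)} .
\]
The lemma follows from \eqref{e:info}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:bit}]
Take $\eps=(d^2\ell^4/T)^{1/3}$. If $\eps>\frac12$, the claimed bound is trivial. Otherwise consider the following zero-sum game. One player chooses the encodings $s_{1:T}$. In round $t$ the seller is credited with $\sum_jp_js_t(j,p_j)$, summed over the steps at which she offers the item. Her loss is $\sum_t\Rev(\rho^*;s_t)$ minus her total credit.

Fix a prior and run Algorithm~\ref{alg2}. Outside late starts its marginals are $\frac14q+\frac14\tilde q+\frac14(3q-\tilde q)=q$. Its expected credit in round $t$ is therefore at least $\E\Rev(\rho;s_t)-\eps$. By the chain rule, $\sum_t\E I_t$ is at most the entropy of $X$, which is at most $2d\log K$. We have $K\lesssim\ell/\eps$ and $L,\log K\lesssim\ell$. By Lemma~\ref{L:ratio} and the Cauchy--Schwarz inequality, the expected loss is
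\[
O\big(\eps T+\ell^2d\sqrt{T/\eps}\big)=O(\eps T).
\]

For each starting step, the laws of supermartingales on $G$ form a polytope. By Lemma~\ref{L:chain}(c), announcing a randomly chosen vertex instead of a mixture of vertices does not change the joint law of prices, bit and payment. So we may restrict the seller to finitely many actions. There are also finitely many observations and finitely many sequences $s_{1:T}$. Von Neumann's minimax theorem now gives one randomized seller whose expected loss is $O(\eps T)$ on every sequence.

In each round her payment is at least her credit minus $1/T$. By Lemma~\ref{L:regular}(a), $\sup_\sigma\sum_t\Pay(\sigma;z_t)\le\sum_t\Rev(\rho^*;s_t)+2\eps T+1$. This proves the bound for fixed sequences. Averaging over $z_{1:T}$ proves it for $\mathcal R_T$.
\end{proof}

\section{Lower Bounds}\label{A:lower}

\begin{proof}[Proof of Lemma~\ref{L:energy}]
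Let $\delta=F_{w+1}-F_w$. Then
\[
\int_0^1(1-F_w)^2-\int_0^1(1-F_{w+1})^2=\int_0^1\delta^2+2\int_0^1\delta\,(1-F_{w+1}).
\]
The last integral equals $\E_{p\sim q_{w+1}}\int_0^p\delta=\E_{p\sim q_{w+1}}[u_{w+1}(p)-u_w(p)]$, which is nonnegative. Sum over $w$.
\end{proof}

\paragraph{The instances.} Fix positive integers $D\le d$ and $M$. Let
\[
N=8\lceil\sqrt D\rceil,\qquad a=\frac1{8N},\qquad 0<\eps\le\frac a{32M},\qquad A_i=\Big[\frac14+ia,\ \frac14+(i+1)a\Big].
\]
A \emph{cell} is a pair $(w,i)$ with $w\in[D]$, $0\le i<4N$ and $i\equiv2w\pmod4$. There are $DN$ cells, and those of consecutive patience levels are interleaved. For each cell, divide $A_i$ into $M$ equal slots and choose a hidden slot, uniformly and independently. Let $b_w$ be the function that has a symmetric tent of height $\eps$ on each hidden slot of level $w$, and is zero elsewhere. Then $|b_w'|\le\frac1{16}$.

The patience $W$ is uniform on $[D]$. Given $W=w$, the value $V$ has mass $\frac12$ at $0$, has mass $\frac16$ at $\frac34$, and satisfies
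\[
\Prb(V\ge p\mid W=w)=\frac{1/8+b_w(p)}p\qquad\text{for }p\in[\tfrac14,\tfrac34].
\]
Its density on $(\frac14,\frac34)$ is at least $\frac43(\frac16-\frac1{16})>\frac18$, so this is a distribution. The same is true if a tent is removed. Every chain satisfies
\begin{equation}\label{e:revlb}
\mu P_q\le\frac18+\frac1D\sum_{w\le D}\E_{q_w}b_w ,
\end{equation}
with equality if it is supported on $[\frac14,\frac34]$.

\begin{lemma}\label{L:walk}
Every instance has $\OPT\ge\frac18+0.9\,\eps$.
\end{lemma}

\begin{proof}
Define a martingale starting from $p_0=\frac12$. If $w\le D$ and $p_{w-1}\in[\frac38,\frac58]$, move to the nearest peak of $b_w$ on the left or on the right, preserving the mean. Otherwise stay put. The two peaks exist because $a\le\frac1{64}$, and they are at most $5a$ apart. Hence $p_D$ has variance at most $25Da^2/4$. By Chebyshev's inequality, the walk leaves $[\frac38,\frac58]$ with probability at most $400Da^2<0.1$. If it does not leave, it visits a peak at every level. It always stays in $[\frac14,\frac34]$, so equality holds in \eqref{e:revlb}.
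\end{proof}

\begin{lemma}\label{L:spread}
For every chain $q$ and every set $\mathcal K$ of cells,
$\sum_{(w,i)\in\mathcal K}q_w(A_i)\le D/2+2\sqrt{|\mathcal K|/a}$.
\end{lemma}

\begin{proof}
Assume that $\mathcal K$ is nonempty. Keep $q_1,\dots,q_D$ and set $q_{D+1}=q_D$. For even $i$, let $\zeta_i$ equal one on $A_i$, fall linearly to zero across $A_{i-1}$ and $A_{i+1}$, and vanish elsewhere. Then $\sum_i\zeta_i\le1$. Put $r_{w,i}=\E_{q_w}\zeta_i\ge q_w(A_i)$.

Integration by parts gives $r_{w,i}-r_{w+1,i}=\int\zeta_i'\,(F_{w+1}-F_w)$. We have $\int(\zeta_i')^2=2/a$, and almost every point lies in the support of at most two of the $\zeta_i'$. By the Cauchy--Schwarz inequality and Lemma~\ref{L:energy}, $\sum_{w,i}(r_{w,i}-r_{w+1,i})^2\le4/a$.

As $(w,i)$ ranges over cells, the pairs $(w,i)$ and $(w+1,i)$ are all distinct. Therefore
\[
\sum_{\mathcal K}r_{w,i}=\frac12\sum_{\mathcal K}(r_{w,i}+r_{w+1,i})+\frac12\sum_{\mathcal K}(r_{w,i}-r_{w+1,i})\le\frac{D+1}2+\sqrt{|\mathcal K|/a}.
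\]
Finally, $\frac12\le\sqrt{|\mathcal K|/a}$.
\end{proof}

\begin{lemma}\label{L:reduce}
Let $\kappa=10^{-7}$ and fix an algorithm. Suppose that every rule for guessing the hidden slots from its $T$ rounds is correct on an expected fraction of at most $\kappa$ of the cells. Then $\mathcal R_T\ge\eps T/10$ on some instance.
\end{lemma}

\begin{proof}
Before round $t$, let $\mathcal K$ be the set of cells in which some slot has posterior probability above $\frac15$. Guessing the most likely slot in each cell shows that $\E|\mathcal K|\le5\kappa DN$. Let $q$ be the chain that Lemma~\ref{L:chain}(a) assigns to $\sigma_t$. On a cell outside $\mathcal K$, the posterior mean of $b_w$ is at most $\eps/5$. By \eqref{e:revlb}, Lemma~\ref{L:spread} and Jensen's inequality, the expected payment is at most
\[
\frac18+\eps\Big(\frac15+\frac12+\frac2D\sqrt{5\kappa DN/a}\Big)\le\frac18+0.8\,\eps ,
\]
where we used $N/a=8N^2\le2048D$. Compare with Lemma~\ref{L:walk} and sum over $t$.
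\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
We verify the hypothesis of Lemma~\ref{L:reduce}. Fix a cell, and condition on the hidden slots of all other cells. Let $\Prb_j$ be the law of the interaction when this cell has hidden slot $j$, and let $\Prb_0$ be the law when its tent is removed. For disjoint events $E_1,\dots,E_M$, the inequalities of Pinsker and Jensen give
\begin{equation}\label{e:test}
\frac1M\sum_j\Prb_j(E_j)\le\frac1M+\Big(\frac1{2M}\sum_j\mathrm{KL}(\Prb_0\|\Prb_j)\Big)^{1/2}.
\end{equation}

\emph{Type feedback.} A tent changes the conditional density of $V$ by $O(\eps M/a)$ on an interval of length $a/M$, at a patience level of probability $1/D$. Bounding KL divergence by chi-squared divergence yields $\mathrm{KL}(\Prb_0\|\Prb_j)\lesssim T\eps^2M/(Da)$. Choose
\[
D=\min\{d,\lfloor T^{2/3}\rfloor\},\qquad M=2/\kappa,\qquad\eps=c\sqrt{Da/T},
\]
with $c$ a small absolute constant. Since $a\asymp D^{-1/2}$ and $D^{3/2}\le T$, the requirement $\eps\le a/(32M)$ holds. By \eqref{e:test}, each guess succeeds with probability at most $\kappa$. So the regret is $\Omega(\eps T)=\Omega(D^{1/4}\sqrt T)$.

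\emph{Bit feedback.} Fix an announced strategy and a realized price sequence. The buyer's value of waiting at any step is $1$-Lipschitz in $v$, so buying at that step is optimal exactly when $v$ is at least some threshold. Hence he buys at some step if and only if $V\ge\theta(W)$, for thresholds $\theta(1),\dots,\theta(D)$ that do not depend on the instance.

Let $k$ be the number of levels $w$ with $\theta(w)\in[\frac14,\frac34]$. Under each of $\Prb_0,\dots,\Prb_M$, both values of the bit have probability at least $k/(6D)$. A tent at level $w$ changes the purchase probability by at most $4\eps/D$, and does so only if $\theta(w)$ is interior to its slot. In that case the KL divergence between the two laws of the bit is at most
\[
\frac{(4\eps/D)^2}{k/(12D)}=\frac{192\,\eps^2}{Dk}.
\]

In each round, add $1/k$ to the \emph{load} of every cell $(w,i)$ with $\theta(w)\in A_i$. The final loads sum to at most $T$. So at most a fraction $\kappa/3$ of the cells have final load above $\Lambda=3T/(\kappa DN)$.

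For our fixed cell, stop the interaction in the first round whose prices would take its load above $\Lambda$, before the bit is revealed. For the stopped laws, the chain rule gives $\sum_j\mathrm{KL}(\Prb_0\|\Prb_j)\le192\eps^2\Lambda/D$. Let $E_j$ be the event that the interaction is never stopped and the guess is $j$. Applying \eqref{e:test} to the stopped laws and averaging over cells, the expected fraction of correct guesses is at most
\begin{equation}\label{e:frac}
\frac\kappa3+\frac1M+\Big(\frac{288\,T\eps^2}{\kappa D^2NM}\Big)^{1/2}.
\end{equation}
Choose
\[
D=\min\{d,\lfloor T^{2/7}\rfloor\},\qquad M=\big\lceil C(T/D^{7/2})^{1/3}\big\rceil,\qquad\eps=\frac a{32M}=\frac1{256NM},
\]
with $C$ a large absolute constant. Then $M\ge C$ and $\eps\asymp C^{-1}(D^2/T)^{1/3}$. The last term of \eqref{e:frac} is $O(\kappa^{-1/2}C^{-3/2})$, so \eqref{e:frac} is at most $\kappa$. The regret is therefore $\Omega(\eps T)=\Omega((DT)^{2/3})$.
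\end{proof}

\end{document}
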